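# A short convergence proof for the linearized augmented Lagrangian method on non-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence rate of the Homotopy Linearized Augmented Lagrangian algorithm (HoLAL), the main theorem of [1], with constants at least as good as the original ones. The dual and penalty updates raise the augmented Lagrangian by a vanishing multiple of the squared feasibility gap. A crude bound on that gap therefore lets the next primal step absorb the increase, up to a summable error. The argument works for every positive regularity constant and needs no nearly feasible starting point.

**Keywords** Augmented Lagrangian · Non-linear constraints · Non-convex · Line search

## 1 Introduction

This note concerns the problem

$$\begin{cases}\min\limits_x\ f(x)+g(x)\\ A(x)=0.\end{cases}\tag{1}$$

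Here $f:\mathbb R^d\to\mathbb R$ has a $\lambda_f$-Lipschitz gradient, and the Jacobian $\mathrm DA$ of $A:\mathbb R^d\to\mathbb R^m$ is $\lambda_A$-Lipschitz. The function $g:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex, so it may be an indicator function. The augmented Lagrangian of (1) is

$$\mathcal L_\beta(x,y)=f(x)+\langle A(x),y\rangle+\frac\beta2\|A(x)\|^2.\tag{2}$$

Each iteration of HoLAL [1] takes one proximal gradient step in $x$, takes a small ascent step in $y$, and increases $\beta$. Theorem 1 of [1] says that, under a condition called uniform regularity, the squared gradient mapping and the feasibility gap $\|A(x)\|$ are both $\widetilde O(1/\sqrt k)$ at the best of $k$ iterates.

The proof in [1], with its four lemmas, takes sixty numbered displays. A double summation over the dual history first bounds the gradient mappings by the feasibility gaps. Closing the loop then requires a sharp converse, which is proved only for short steps. This leads to lower bounds on the regularity constant. The side conditions are checked at the end, using estimates derived under those same conditions.

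**Contributions.** We avoid this loop. The dual and penalty updates together cost exactly $\varepsilon_k\|A(x_k)\|^2$, where $\varepsilon_k\to0$. Because this coefficient vanishes, a converse with *any* constant suffices, and such a converse holds for steps of every length. One telescoping sum then gives the rate, and two substitutions give the constants of [1]. There is no double summation, no induction, and no side condition to revisit.

The result is also stronger. The authors of [1] ask whether their lower bound on the regularity constant is really needed. With ordinary backtracking, positivity is enough. We do not treat their ADMM variant.

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and $[k_0:k_1]=\{k_0,\dots,k_1\}$. We write $P_g(z)=\operatorname{argmin}_u\, g(u)+\frac12\|u-z\|^2$. For a closed convex set $T$, the projection onto $T$ is $P_T$. The polar of a cone $T$ is $T^*$. Given a radius $\rho'>0$, let

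$$\lambda_f'=\max_{\|x\|\le\rho'}\|\nabla f(x)\|,\qquad \lambda_A'=\max_{\|x\|\le\rho'}\|\mathrm DA(x)\|.$$

**Gradient mapping.** Fix $x$, $y$ and $\beta>0$. The proximal gradient step of size $t>0$ leads to $x_t^+=P_{tg}(x-t\nabla_x\mathcal L_\beta(x,y))$. Its optimality condition is

$$\frac{x-x_t^+}{t}-\nabla_x\mathcal L_\beta(x,y)\in\partial g(x_t^+).\tag{3}$$

Given $\gamma_0>0$ and $\theta\in(0,1)$, the line search returns the largest $t\in\{\gamma_0,\gamma_0\theta,\gamma_0\theta^2,\dots\}$ such that

$$\mathcal L_\beta(x_t^+,y)\le\mathcal L_\beta(x,y)+\langle\nabla_x\mathcal L_\beta(x,y),x_t^+-x\rangle+\frac{\|x_t^+-x\|^2}{2t}.\tag{4}$$

Call this step size $\gamma$ and put $x^+=x^+_\gamma$. The gradient mapping is $G=(x-x^+)/\gamma$.

**Technical lemma.** We need two facts about this step. Neither restricts where the trial points lie. The proof is in Appendix C.

**Lemma 1 (Line search)** *The line search terminates, and*

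$$\mathcal L_\beta(x^+,y)+g(x^+)\le\mathcal L_\beta(x,y)+g(x)-\frac\gamma2\|G\|^2.\tag{5}$$

*Moreover, either $\gamma=\gamma_0$ or*

$$\frac\theta\gamma\le\lambda_f+\lambda_A\|y+\beta A(x)\|+\beta\Big(\|\mathrm DA(x)\|+\frac{\lambda_A}{2\theta}\|x^+-x\|\Big)^2.\tag{6}$$

## 3 Uniform Regularity

We use the condition of [1, Definition 2].

**Definition 1 (Uniform regularity)** Let $\rho,\rho'>0$ and let $S\subseteq\mathbb R^d$ be a subspace. Problem (1) is uniformly regular if

$$\nu:=\inf_{\|x\|\le\rho',\ 0<\|v\|\le\rho}\frac{\|P_SP_{\operatorname{cone}(\partial g(x))^*}(\mathrm DA(x)^\top v)\|}{\|v\|}>0.$$

The ratio is unchanged by positive scaling of $v$, so $\nu$ does not depend on $\rho$. Only two consequences of the definition enter the proof:

$$\nu\le\lambda_A',\qquad\quad \nu\|v\|\le\|\mathrm DA(x)^\top v-\xi\|\quad\text{for all }\|x\|\le\rho',\ \xi\in\partial g(x),\ v\in\mathbb R^m.\tag{7}$$

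To see them, let $p$ be the projection of $u=\mathrm DA(x)^\top v$ onto the polar cone. Then $\nu\|v\|\le\|p\|\le\|u\|$, which gives the first. Since $\langle\xi,p\rangle\le0$, we also have $\|p\|^2=\langle u,p\rangle\le\langle u-\xi,p\rangle$. Thus $\|p\|\le\|u-\xi\|$, which gives the second.

## 4 Linearized AL Algorithm

We recall HoLAL, omitting its stopping test, which does not alter the iterates.

---

**Algorithm 1** HoLAL [1]

**Input:** $\beta_1,\sigma_1,\gamma_0>0$, $\theta\in(0,1)$, $x_1\in\mathbb R^d$, $y_1\in\mathbb R^m$. For $k=1,2,\dots$:

1. **(Penalty)** Set $\beta_k=\beta_1\sqrt k\,\log(k+1)/\log2$.
2. **(Primal step)** Run the line search at $(x_k,y_k,\beta_k)$, and let $\gamma_k=\gamma$, $x_{k+1}=x^+$, $G_k=G$.
3. **(Dual step)** Set $y_{k+1}=y_k+\sigma_{k+1}A(x_{k+1})$, where
$$\sigma_{k+1}=\sigma_1\min\left(\frac1{\sqrt{k+1}},\ \frac{\|A(x_1)\|\log^22}{\|A(x_{k+1})\|(k+1)\log^2(k+2)}\right).$$
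The second entry is read as $\infty$ if $A(x_{k+1})=0$.

---

Uniform regularity bounds the feasibility gap in terms of the primal step. In contrast with [1, Lemma 4], the step need not be short. The proof is in Appendix D.

**Lemma 2 (Feasibility gap)** *If $\|x_k\|,\|x_{k+1}\|\le\rho'$, then*

$$\nu\|A(x_k)\|\le\frac{\lambda_f'+\lambda_A'\|y_k\|+\|G_k\|}{\beta_k}+\lambda_A\|A(x_k)\|\,\|x_{k+1}-x_k\|.\tag{8}$$

From now on, a *constant* is a positive number determined by $f$, $A$, $\rho'$, $\nu$ and the inputs of Algorithm 1. Constants never depend on $k_0$, $k_1$, $\mu$ or $\rho$. The main result is proved in Appendix A.

**Theorem 1 (Convergence rate of HoLAL)** *Suppose that $\nu>0$. There are constants $k_*\ge2$ and $C_*$ with the following property. Let $K=[k_0:k_1]$ with $k_*\le k_0<k_1$, suppose that $\|x_k\|\le\rho'$ on $K$, and take any*

$$\mu\ge\mathcal L_{\beta_{k_0}}(x_{k_0},y_{k_0})+g(x_{k_0})-\min_{k\in K}\big(f(x_k)+g(x_k)+\langle A(x_k),y_{k_0}\rangle\big).\tag{9}$$

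*Put $y_{\max}=\max_{k\in K}\|y_k\|$ and*

$$\eta=\frac{(\lambda_f'+\lambda_A'y_{\max})^2}{\nu^2}\sum_{k=1}^\infty\frac1{\beta_k^2},\qquad \omega=\frac{C_*}{\beta_{k_0}}\Big(1+\lambda_A^2\,\mu\max_{k\in K}\gamma_k\Big).$$

*Then*

$$\min_{k\in K}\left(\frac{\theta\|G_k\|^2}{2\beta_{k_1}(\lambda_A\sqrt\mu+\lambda_A'^2)}+\|A(x_k)\|^2\right)\le\frac{4(1+\omega)(\mu+\eta)}{k_1-k_0}.\tag{10}$$

The right side of (9) is finite and nonnegative. Adding the remaining hypotheses of [1] turns (10) into the theorem stated there, see Appendix B.

**Corollary 1 (Theorem 1 of [1])** *In the setting of Theorem 1, suppose also that $\rho\ge\sqrt\mu$ and $\nu\ge\lambda_A\max_{k\in K}\sqrt{\gamma_k\mu}$. Let $c\ge\sum_{k\ge1}1/(k\log^2(k+1))$. If $k_0$ exceeds a suitable constant, then*

$$\begin{aligned}&\min_{k\in K}\left(\frac{\theta\|G_k\|^2}{2\beta_{k_0}(\lambda_A\rho+\lambda_A'^2)}\sqrt{\frac{k_0\log^2(k_0+1)}{k_1\log^2(k_1+1)}}+\|A(x_k)\|^2\right)\\&\qquad\le\frac1{k_1-k_0}\left(\frac{10\,c\,k_0\log^2(k_0+1)}{\nu^2\beta_{k_0}^2}\big(\lambda_f'^2+\lambda_A'^2y_{\max}^2\big)+5\mu\right).\end{aligned}\tag{11}$$

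**Comparison with the original statement.** Theorem 1 of [1] is written with suppressed factors, and refers to [1, (76), (79), (82)] for its exact form. In that form, $\mu$ is defined by [1, (58)] and satisfies (9), while $y_{\max}$ is an upper bound on the multipliers. Conditions [1, (79), (82)] imply the two extra hypotheses of Corollary 1. Our bound (11) implies [1, (76)], which has $24$ in place of $10$ and the larger denominator $\sqrt m\lambda_A\rho+d\lambda_A'^2$. Other numerical factors in the two hypotheses would change only the threshold for $k_0$ and a factor in (11).

**Convergence rates.** Fix $k_0\ge k_*$ and suppose that $\|x_k\|\le\rho'$ for all $k\ge k_0$. The function $f+g+\langle A(\cdot),y_{k_0}\rangle$ is bounded below on this ball, so one $\mu$ serves for all $k_1$. Also $\gamma_k\le\gamma_0$, and the multipliers are bounded (Appendix A). Hence (10) gives an index $k\le k_1$ with

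$$\|G_k\|^2=O\Big(\frac{\log k_1}{\sqrt{k_1}}\Big),\qquad\|A(x_k)\|=O\Big(\frac1{\sqrt{k_1}}\Big).$$

This holds for every $\nu>0$, whatever the size of $\|A(x_{k_0})\|$.

**Conventions.** The manuscript [1] is a draft, and four points in it need interpretation.

- Its primal step is printed with $P_g$. We use $P_{\gamma g}$, as its proofs do in [1, (112), (114)]. The two agree for indicator functions.
- Its theorem displays an abbreviated form $\mu_0$ of $\mu$, which omits the starting value $E=\mathcal L_{\beta_{k_0}}(x_{k_0},y_{k_0})+g(x_{k_0})$. The choice $\mu=\mu_0+|E|$ satisfies (9). Since [1, (32)] and $\nu\le\lambda_A'$ force $\mu_0\gtrsim1$, we get $\mu\lesssim\mu_0$, with $E$ among the suppressed parameters.
- Its theorem prints $\rho'\gtrsim\sqrt\mu$ where [1, (79)] has $\rho>\sqrt\mu$. The printed version is covered too. It bounds $\mu$ by a constant, and the last step of Appendix A then works with $\Lambda=\lambda_A'^2$.
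- A remark there allows uncapped step sizes. Our estimates use the cap $\gamma_k\le\gamma_0$ only to bound $\lambda_A^2\gamma_k$ by a constant. Such a bound also follows by multiplying the two lower bounds on $\nu$ in [1, (32)].

## 5 Related Works

The augmented Lagrangian method goes back to Hestenes [5] and Powell [7]. Uniform regularity originates with Bolte, Sabach and Teboulle [4]. Sahin et al. [8] combine a related condition with summable dual steps in a double-loop method. Bounding the feasibility gap through the optimality condition of the primal step, as in Lemma 2, is an idea of [1, 8].

The closest argument to ours is due to Alacaoglu and Wright [2], who study single-loop stochastic methods with prescribed step sizes. They already combine a uniform bound on the constraints, decaying penalty increments and regularity. They do so in a separate lemma, which shows that the changes in the penalty term are summable. Lu, Mei and Xiao [6] obtain better complexity for related methods, by first proving a feasibility rate and then running a potential argument. Here each increase is absorbed in the iteration where it occurs, so neither preliminary stage is needed. Those results do not cover the line search or the constants in (11).

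Zhang, Marumo, Pong and Takeda [9] analyze a single-loop penalty-type method with backtracking. The expansion in Appendix C and the lagged potential in Appendix A have multiplier-free counterparts in their Lemmas 3.1 and 3.2. They assume a bounded Jacobian on the convex hull of the domain of $g$, and give no feasibility rate for equality constraints.

The descent inequality (5) and the comparison of step lengths (18) are standard [3, Chapter 10]. We reprove both, and no result cited in this section is used as a black box.

## A Proof of Theorem 1

Write

$$a_k=\|A(x_k)\|,\qquad s_k=\|x_{k+1}-x_k\|,\qquad\Delta_k=\gamma_k\|G_k\|^2=\frac{s_k^2}{\gamma_k},\qquad M=\lambda_f'+\lambda_A'y_{\max}.$$

The letter $C$ denotes a constant that may change between occurrences and does not depend on the choice of $k_*$.

The dual step satisfies $\|y_k-y_{k-1}\|\le\sigma_1a_1\beta_1^2/\beta_k^2$, which is summable. Hence $y_{\max},M,\eta\le C$. From now on let $k_0\le k<k_1$. Both $x_k$ and $x_{k+1}$ lie in the ball of radius $\rho'$, so $a_k,s_k\le C$. We also have $\lambda_A^2\gamma_k\le C$.

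Dividing (6) by $\beta_k$ and expanding the square gives

$$\frac\theta{\beta_k\gamma_k}\le\lambda_A'^2+C\Big(\frac1{\beta_k}+\lambda_Aa_k+\lambda_As_k\Big).\tag{12}$$

This holds trivially if $\gamma_k=\gamma_0$. In particular, $1/(\beta_k\gamma_k)\le C$. Squaring (8) therefore gives

$$a_k^2\le\frac{2M^2}{\nu^2\beta_k^2}+q_k\Delta_k,\qquad q_k:=\frac4{\nu^2}\Big(\frac1{\beta_k^2\gamma_k}+\lambda_A^2\gamma_ka_k^2\Big)\le C.\tag{13}$$

**The telescoping sum.** Let $W_k=\mathcal L_{\beta_{k-1}}(x_k,y_{k-1})+g(x_k)$ be the value just after a primal step. By (2) and the dual update,

$$\mathcal L_{\beta_k}(x_k,y_k)+g(x_k)=W_k+\varepsilon_ka_k^2,\qquad\varepsilon_k:=\sigma_k+\frac{\beta_k-\beta_{k-1}}2.$$

Here $0\le\varepsilon_k\le C\log(k+1)/\sqrt k$. We may thus choose $k_*$ so that $\varepsilon_kq_k\le\frac14$, and so that $\varepsilon_j\le\frac18$ and $\beta_j\ge\max(1,32\beta_1^2)$ for all $j\ge k_*$. Then

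$$W_{k+1}-W_k\le\varepsilon_ka_k^2-\frac{\Delta_k}2\le\frac{M^2}{4\nu^2\beta_k^2}-\frac{\Delta_k}4.\qquad\text{(see (5), (13))}\tag{14}$$

In the other direction, every $j\in K$ satisfies

$$\begin{aligned}W_j-W_{k_0}&\ge-\mu+\langle A(x_j),y_j-y_{k_0}\rangle+\Big(\frac{\beta_j}2-\varepsilon_j\Big)a_j^2\qquad\text{(see (9))}\\&\ge-\mu-2y_{\max}a_j+\frac38\beta_ja_j^2\\&\ge-\mu-\frac\eta4+\frac14\beta_ja_j^2.\end{aligned}\tag{15}$$

The last line uses $2y_{\max}a_j\le\beta_ja_j^2/8+8y_{\max}^2/\beta_j$, together with $y_{\max}^2\le M^2/\nu^2\le\beta_1^2\eta$, which follows from $\nu\le\lambda_A'$. Summing (14) and comparing with (15) yields

$$\sum_{k=k_0}^{j-1}\Delta_k+\beta_ja_j^2\le4\mu+2\eta\qquad\text{for every }j\in K.\tag{16}$$

Together with (13) and $\gamma_k\ge1/(C\beta_k)$, this already proves the rate. To obtain the constants in (10), we substitute (16) into (13) and (12).

**The feasibility gaps.** By (16), $a_k^2\le(4\mu+2\eta)/\beta_k$. The definition of $q_k$ then shows that $q_k\le\omega$ for a suitable constant $C_*$. Summing (13) and using (16) with $j=k_1$, we obtain

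$$\sum_{k=k_0}^{k_1-1}(\Delta_k+a_k^2)\le2\eta+(1+\omega)(4\mu+2\eta)\le4(1+\omega)(\mu+\eta).\tag{17}$$

**The step sizes.** Let $\Lambda=\lambda_A\sqrt\mu+\lambda_A'^2$, so that $\Lambda\ge\nu^2$. Suppose that $\gamma_k<\theta/(2\Lambda\beta_k)$. By (16), both $a_k^2$ and $s_k^2=\gamma_k\Delta_k$ are then at most $C(1+\mu)/\beta_k$. So (12) gives

$$2\Lambda<\lambda_A'^2+\frac{C(1+\lambda_A\sqrt\mu)}{\sqrt{\beta_k}}\le\Lambda+\frac{C\Lambda}{\sqrt{\beta_k}},$$

which is false once $k_*$ is a large enough constant.

Hence $\gamma_k\ge\theta/(2\Lambda\beta_k)\ge\theta/(2\Lambda\beta_{k_1})$. Taking the smallest of the $k_1-k_0$ terms in (17) proves (10). ∎

## B Proof of Corollary 1

The hypothesis on $\nu$ gives $\omega\le C_*(1+\nu^2)/\beta_{k_0}$, which is at most $\frac14$ once $k_0$ exceeds a constant. The right side of (10) is then at most $5(\mu+\eta)/(k_1-k_0)$. Since $\beta_k^2/(k\log^2(k+1))$ does not depend on $k$, the square root in (11) equals $\beta_{k_0}/\beta_{k_1}$, and

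$$\eta\le\frac{2(\lambda_f'^2+\lambda_A'^2y_{\max}^2)}{\nu^2}\cdot\frac{c\,k_0\log^2(k_0+1)}{\beta_{k_0}^2}.$$

Finally, replacing $\sqrt\mu$ by $\rho$ does not increase the left side of (10). ∎

## C Proof of Lemma 1

Put $h_t=x_t^+-x$. For $0<t<u$, the inclusion (3) and the monotonicity of $\partial g$ give $\langle h_t/t-h_u/u,\,h_t-h_u\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|h_t\|/t-\|h_u\|/u)(\|h_t\|-\|h_u\|)\le0$. That is,

$$\|h_t\|\le\|h_u\|\le\frac ut\|h_t\|.\tag{18}$$

For any $h$, the remainder $e=A(x+h)-A(x)-\mathrm DA(x)h$ has norm at most $\lambda_A\|h\|^2/2$. Expanding the square in (2) gives

$$\begin{aligned}&\mathcal L_\beta(x+h,y)-\mathcal L_\beta(x,y)-\langle\nabla_x\mathcal L_\beta(x,y),h\rangle\\&\qquad=\big(f(x+h)-f(x)-\langle\nabla f(x),h\rangle\big)+\langle y+\beta A(x),e\rangle+\frac\beta2\|\mathrm DA(x)h+e\|^2.\end{aligned}$$

The first term on the right is at most $\lambda_f\|h\|^2/2$. So if $t$ fails the test (4), then $h_t\ne0$ and

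$$\frac1t<\lambda_f+\lambda_A\|y+\beta A(x)\|+\beta\Big(\|\mathrm DA(x)\|+\frac{\lambda_A}2\|h_t\|\Big)^2.\tag{19}$$

By (18), the right side stays bounded as $t\downarrow0$, so the line search terminates. If $\gamma\ne\gamma_0$, then $t=\gamma/\theta$ fails the test, and $\|h_t\|\le\|h_\gamma\|/\theta$ by (18). Thus (19) gives (6).

Lastly, (3) and the convexity of $g$ give $g(x^+)\le g(x)+\langle G-\nabla_x\mathcal L_\beta(x,y),h_\gamma\rangle$. Adding (4) with $t=\gamma$ and using $h_\gamma=-\gamma G$ proves (5). ∎

## D Proof of Lemma 2

By (3), the vector $\xi=G_k-\nabla f(x_k)-\mathrm DA(x_k)^\top(y_k+\beta_kA(x_k))$ belongs to $\partial g(x_{k+1})$. Applying (7) at $x_{k+1}$ with $v=-\beta_kA(x_k)$ gives

$$\nu\beta_k\|A(x_k)\|\le\Big\|\nabla f(x_k)+\mathrm DA(x_k)^\top y_k-G_k+\beta_k\big(\mathrm DA(x_k)-\mathrm DA(x_{k+1})\big)^\top A(x_k)\Big\|.$$

The triangle inequality and the Lipschitz continuity of $\mathrm DA$ now give (8). ∎
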